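\documentclass{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Control sets of one-input linear systems on a 4D solvable Lie group: a proof by one irrational loop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Da Silva, Kizil and Ayala described the control sets of one-input linear control systems on $SE(2)\times S^1$ under the Lie algebra rank condition. We give a short proof of their theorem. The main step is to add a pause to a closed trajectory in $SE(2)$ so that it rotates the factor $S^1$ by an irrational multiple of $2\pi$. The only result of control theory that we quote is Krener's theorem, applied in dimension three. The drift contains a term that is not periodic in the orientation angle, so one must either choose a branch of the angle or pass to the universal cover of $SE(2)$. The same proof covers both conventions.
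\end{abstract}

\section{Introduction}

A simple cell of the primary visual cortex $V1$ responds to stimuli with a particular position, orientation, frequency and phase. Citti and Sarti \cite{CS} encoded position and orientation in the group $SE(2)$ of proper motions of the plane. Baspinar, Sarti and Citti \cite{BSC} added the other two features, and at a fixed frequency their model lives on the solvable group $SE(2)\times S^1$.

Da Silva, Kizil and Ayala \cite{DKA} studied one-input linear control systems on this group. The drift acts on the position through a $2\times2$ matrix $A$. Their main result \cite[Theorem 20]{DKA} assumes the Lie algebra rank condition (LARC) and has two parts. If $\det A=0$, there are infinitely many control sets with empty interior. If $\det A\neq0$, the only control set with nonempty interior is $\cC_{SE(2)}\times S^1$, where $\cC_{SE(2)}$ is the only such set for the projected system on $SE(2)$.

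Their proof starts from the results on $SE(2)$ of Ayala, Da Silva and Otero Robles \cite{ADO}. For $\det A\ne0$, accessibility in dimension four and an element of finite order in $S^1$ produce a point lying in the interior of its own positive orbit. This gives a control set around each point of a fiber. These sets are merged by compactness and connectedness, and a proposition on conjugated systems identifies the result. The same scheme appears for compact invariant subgroups in \cite[Proposition 3.1]{D1}. The recent structure theorems of \cite{D2} apply to much more general groups, and take the existence of an open positive orbit as a hypothesis.

We replace all these steps by one observation. If a single closed trajectory through the interior of $\cC_{SE(2)}$ shifts the phase by an irrational multiple of $2\pi$, then by repeating it we approach every phase, and this is all that the definition of a control set asks for. To find such a trajectory we add a pause to an arbitrary closed one and solve one linear equation in $\mathbb{C}$ (Lemma \ref{loop}). We also reprove in a few lines the fact about $SE(2)$ on which the statement rests, so the argument uses no result of \cite{ADO,D1,D2,DKA}.

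Several ingredients are borrowed. Using periodic orbits to obtain transitivity of a circle extension is a familiar device in topological dynamics, and fixed points depending continuously on a parameter appear in \cite[Corollary 2.6]{D1}. The function we use when $\det A=0$ comes from the analysis in \cite[Section 4.1]{ADO}.

Two points in the formulation of \cite{DKA} need care. The drift contains a term $a\theta$, which is not a function of $\theta\in S^1$ unless $a=0$. We therefore prove the theorem both for a branch of $\theta$ and on the cover where $\theta$ is real. Also, the criterion for the LARC in \cite[Lemma 19]{DKA} admits systems with $a=0$, for which the LARC in fact fails. We determine separately when the conclusion holds for them.

Section 2 fixes the notation for the group, and Section 3 describes its Lie algebra and vector fields. Section 4 recalls control sets, proves the theorem (Theorem \ref{main}), and ends with controllability and the case $a=0$.

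\section{Set up}

We write $S^1=\mathbb{R}/2\pi\mathbb{Z}$ and identify the retinal plane with $\mathbb{C}$. A real $2\times2$ matrix $A$ that commutes with rotations is multiplication by a complex number, which we also call $A$. Its determinant is $|A|^2$ and its trace is $2\re A$.

Throughout, $L$ denotes either $SE(2)=S^1\ltimes\mathbb{C}$ or its universal cover $\mathbb{R}\ltimes\mathbb{C}$. The state space is $G=L\times S^1$, with product
$$(\theta_1,v_1,\phi_1)(\theta_2,v_2,\phi_2)=(\theta_1+\theta_2,\ v_1+e^{i\theta_1}v_2,\ \phi_1+\phi_2).$$
We call $\theta$ the \emph{angle} and $\phi$ the \emph{phase}. The choice $L=SE(2)$ gives the group of the cortical model.

\section{The Lie algebra of $G$ and its vector fields}

The Lie algebra of $G$ is $\mathfrak{g}=\mathbb{R}\times\mathbb{C}\times\mathbb{R}$, with bracket
$$[(t_1,w_1,r_1),(t_2,w_2,r_2)]=(0,\ i(t_1w_2-t_2w_1),\ 0).$$
An element $Z=(\alpha,\eta,\beta)$ defines the left-invariant vector field $(\alpha,e^{i\theta}\eta,\beta)$. For $\xi,A\in\mathbb{C}$ and $a\in\mathbb{R}$, the drift $\cX=(\xi,A,a)$ of \cite{DKA} and its derivation are
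$$\cX(\theta,v,\phi)=(0,\ Av+(1-e^{i\theta})i\xi,\ a\theta),\qquad \cD(t,w,r)=(0,\ t\xi+Aw,\ at).$$

When $L$ is the universal cover, $\theta$ is real and $\cX$ is a linear vector field, that is, its flow consists of automorphisms. When $L=SE(2)$, we read $\theta$ in the term $a\theta$ as the representative of the angle in a fixed half-open interval of length $2\pi$ containing $0$, such as $[0,2\pi)$ or $(-\pi,\pi]$. The last component of $\cX$ then has a jump if $a\ne0$. This does no harm, because we use smoothness only on $L$.

\section{Control sets and controllability of linear systems on $G$}

\subsection{Generalities on control sets}

Consider a system $\dot x=X(x)+uY(x)$ on a manifold, with piecewise constant controls taking values in $[u^-,u^+]$, where $u^-<0<u^+$, and with solutions defined for all time. Let $\cO^+(x)$ be the set of points to which $x$ can be steered in nonnegative time, and $\cO^-(x)$ the set of points that can be steered to $x$. A \emph{loop} at $x$ is a control that steers $x$ to itself in positive time.

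\begin{definition}
A control set is a nonempty set $\cC$ that is maximal with the following two properties:
\begin{itemize}
\item[(i)] from each $x\in\cC$, some trajectory stays in $\cC$ for all positive times;
\item[(ii)] $\cC\subset\cl\cO^+(x)$ for each $x\in\cC$.
\end{itemize}
The system is controllable if the whole state space is a control set.
\end{definition}

We recall some standard facts (see \cite[Chapter 3]{CK}) with their reasons. By Zorn's lemma, every nonempty set satisfying (i) and (ii) lies in a control set. If $X$ and $Y$ are smooth, continuity of the flows makes each $\cl\cO^+(x)$ positively invariant. The relation $y\in\cl\cO^+(x)$ is then transitive, so two control sets that meet are equal.

Suppose that $X$ and $Y$ are smooth and, together with their iterated brackets, span every tangent space. \emph{Krener's theorem} \cite{K} (see also \cite[Chapter 3]{J}) states that $\cO^+(x)\cap U$ and $\cO^-(x)\cap U$ have nonempty interior for every point $x$ and every neighborhood $U$ of $x$. Hence every control set $\cC$ satisfies
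\begin{equation}\label{exact}
\inte\cC\subset\cO^+(x)\qquad\text{for all }x\in\cC.
\end{equation}
Indeed, for $y\in\inte\cC$ the set $\cO^-(y)$ contains a nonempty open subset of $\cC$, which $\cO^+(x)$ meets by (ii). In particular there is a loop at each interior point of $\cC$: go to another interior point and come back.

\subsection{One-input systems on $G$}

The system defined by $\cX=(\xi,A,a)$ and $Z=(\alpha,\eta,\beta)$ is
$$\Sigma_G:\qquad \dot\theta=\alpha u,\qquad \dot v=Av+(1-e^{i\theta})i\xi+ue^{i\theta}\eta,\qquad \dot\phi=a\theta+\beta u.$$
The first two equations form a smooth system $\Sigma_L$ on $L$. The phase is then found by integration: a control of duration $T$ adds to $\phi$ the number $\int_0^T(a\theta+\beta u)\,dt$, which we call its \emph{shift}.

By definition, $\Sigma_G$ satisfies the \emph{LARC} if no proper $\cD$-invariant subalgebra of $\mathfrak{g}$ contains $Z$. Put $\zeta=\alpha\xi+A\eta$.

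\begin{lemma}\label{larc}
The system $\Sigma_G$ satisfies the LARC if and only if $a\alpha\zeta\neq0$. If $\alpha\zeta\ne0$, then Krener's theorem and (\ref{exact}) apply to $\Sigma_L$.
\end{lemma}

\begin{proof}
We have
$$\cD Z=(0,\zeta,a\alpha),\qquad [Z,\cD Z]=(0,i\alpha\zeta,0),\qquad [Z,[Z,\cD Z]]=(0,-\alpha^2\zeta,0).$$
If $a\alpha\zeta\neq0$, these vectors and $Z$ span $\mathfrak{g}$. Otherwise $Z$ lies in a proper invariant subalgebra, namely $\{t=0\}$ if $\alpha=0$, the span of $Z$ and $(0,0,1)$ if $\zeta=0$, and $\{\alpha r=\beta t\}$ if $a=0\neq\alpha$.

The drift $X$ and the control field $Y=(\alpha,e^{i\theta}\eta)$ of $\Sigma_L$ satisfy $[Y,X]=(0,e^{i\theta}\zeta)$ and $[Y,[Y,X]]=(0,i\alpha e^{i\theta}\zeta)$. If $\alpha\zeta\neq0$, these two fields and $Y$ span every tangent space of $L$.
\end{proof}

We use two features of the equations. The first holds because the difference of two solutions with the same control and the same initial angle satisfies $\dot w=Aw$. The second is the explicit solution for $u=0$.
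\begin{itemize}
\item[(A)] If a control steers $(\theta,v)$ to $(\theta',v')$ in time $T$, then it steers $(\theta,v+w)$ to $(\theta',v'+e^{TA}w)$, with the same shift.
\item[(B)] Let $A\neq0$ and $p_\theta=A^{-1}(e^{i\theta}-1)i\xi$. A \emph{pause} of length $s$, meaning $u=0$ for time $s$, steers $(\theta,v)$ to $(\theta,\ p_\theta+e^{sA}(v-p_\theta))$, with shift $a\theta s$.
\end{itemize}
Note also that if $\alpha\ne0$ we can turn from any angle to any other.

The next proposition defines the set $\cC_L$ that appears in the theorem. It is known: see \cite[Theorem 4.1]{ADO} for $SE(2)$ and the main theorem of \cite{D1} for the cover. It is quoted without proof in \cite{DKA}, and a reader who accepts it may go on to Section \ref{secmain}. Our proof shares with \cite[Theorem 3.6]{ADO} the use of an attracting equilibrium and of half-turns.

\begin{proposition}\label{base}
If $A\alpha\zeta\neq0$, then $\Sigma_L$ has exactly one control set $\cC_L$ with nonempty interior. If moreover $\re A=0$, then $\cC_L=L$.
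\end{proposition}

\begin{proof}
\emph{Case $\re A<0$.} Let $o=(0,0)$. Turning to the angle $0$ and pausing drives any point toward $o$. Hence $\cC_L=\cl\cO^+(o)$ is a control set, and it has nonempty interior by Krener's theorem. Let $(\theta,v)$ be an interior point of any control set, and take a loop at it, of duration $T$. Steer $o$ to some point $(\theta,v+w)$ and apply this control $n$ times. By (A) we reach $(\theta,v+e^{nTA}w)$, which tends to $(\theta,v)$. So the two control sets meet and are equal.

\emph{Case $\re A>0$.} Call two points equivalent if each can be steered to the other. A class with nonempty interior satisfies (ii), and it satisfies (i) by repeating a loop, so it lies in a unique control set. Conversely, by (\ref{exact}), the interior of a control set lies in a single class. Thus classes and control sets with nonempty interior correspond one to one. Reversing time preserves the classes and changes the signs of $A,\xi,\alpha,\eta$, so the first case applies.

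\emph{Case $\re A=0$.} Take any trajectory from $g=(\theta,v)$. Prolong it by turning back to the angle $\theta$ and pausing until the total duration $T$ satisfies $e^{TA}=-1$. It now ends at some $(\theta,v+w)$, and by (A) the same control steers this point back to $g$. So reachability is symmetric, and the positive orbits partition $L$. Each orbit has an interior point by Krener's theorem. This point is carried to any other point of the orbit by the flow of a control, which is a homeomorphism mapping the orbit into itself. Hence the orbits are open. As $L$ is connected, there is only one.
\end{proof}

\subsection{The control sets of $\Sigma_G$}\label{secmain}

\begin{lemma}\label{loop}
If $\Sigma_G$ satisfies the LARC and $A\neq0$, then $\Sigma_L$ has a loop at some point of $\inte\cC_L$ whose shift is not in $2\pi\mathbb{Q}$.
\end{lemma}

\begin{proof}
By Lemma \ref{larc}, $a\ne0$. If $\re A=0$, a pause of length $2\pi/|A|$ is a loop at every point, by (B). Choose an interior point at which $a\theta/|A|$ is irrational.

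If $\re A\neq0$, take $(\theta,v_0)\in\inte\cC_L$ with $\theta\neq0$ and a loop at this point, with duration $T$ and shift $h$. Follow this control by a pause of length $s\geq0$. By (A) and (B), the new control returns the angle $\theta$ to itself, has shift $h+a\theta s$, and acts on the position by
$$v\longmapsto p_\theta+e^{sA}\bigl(v_0+e^{TA}(v-v_0)-p_\theta\bigr).$$
Since $|e^{(T+s)A}|\neq1$, this map has the fixed point
$$v_s=v_0+\frac{e^{sA}-1}{1-e^{(T+s)A}}\,(v_0-p_\theta).$$
So the new control is a loop at $(\theta,v_s)$, and this point lies in $\inte\cC_L$ for all small $s$. Choose such an $s$ with $h+a\theta s\notin2\pi\mathbb{Q}$.
\end{proof}

We can now prove \cite[Theorem 20]{DKA}.

\begin{theorem}\label{main}
Let $\Sigma_G$ be a one-input system on $G=L\times S^1$ with drift $\cX=(\xi,A,a)$ as in Section 3, and assume the LARC.
\begin{itemize}
\item[1.] If $\det A=0$, then $\Sigma_G$ has infinitely many control sets, and all of them have empty interior.
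\item[2.] If $\det A\neq0$, then $\cC_L\times S^1$ is the only control set of $\Sigma_G$ with nonempty interior.
\end{itemize}
\end{theorem}

\begin{proof}
1. Here $A=0$, so $\alpha\xi=\zeta\neq0$. Along every trajectory, the function
$$F(\theta,v,\phi)=\re\frac{\alpha v+ie^{i\theta}\eta}{i\alpha\xi}\qquad\text{satisfies}\qquad \dot F=1-\cos\theta\geq0.$$
Thus $F\geq F(x)$ on $\cl\cO^+(x)$, and by (ii) $F$ is constant on each control set. Since $F$ is a nonconstant affine function of $v$, every control set has empty interior. Each point $(0,v,0)$ is an equilibrium for $u=0$ and so lies in a control set. As $F$ takes every real value on these points, there are infinitely many control sets.

2. By Lemma \ref{loop} there is a loop at some $g_0\in\inte\cC_L$ with shift $h\notin2\pi\mathbb{Q}$. Let $(g,\phi)\in\cC_L\times S^1$ and $g'\in\cO^+(g_0)$. Steer $g$ to $g_0$ by (\ref{exact}), run the loop $n$ times, and go on to $g'$. In $G$ we arrive at $(g',\phi+c+nh)$, where $c$ does not depend on $n$. These points are dense in $\{g'\}\times S^1$. Therefore
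$$\cl\cO^+(g,\phi)\ \supset\ \bigl(\cl\cO^+(g_0)\bigr)\times S^1\ \supset\ \cC_L\times S^1.$$
So $\cC_L\times S^1$ satisfies (ii), and it inherits (i) from $\cC_L$.

If a subset of $G$ satisfies (i) and (ii) and has nonempty interior, then its projection to $L$ has the same three properties and hence lies in $\cC_L$. The subset therefore lies in $\cC_L\times S^1$. This proves both maximality and uniqueness.
\end{proof}

\begin{corollary}
Under the LARC, $\Sigma_G$ is controllable if and only if $\det A\neq0$ and $\tr A=0$.
\end{corollary}

\begin{proof}
By Theorem \ref{main} and Proposition \ref{base}, it remains to exclude $\re A\neq0$. In that case $\frac{d}{dt}|v|^2=2(\re A)|v|^2+O(|v|)$, uniformly in $\theta$ and $u$. For large $R$, trajectories cross $|v|=R$ in one direction only, so $G$ does not satisfy (ii).
\end{proof}

We close with two complements, neither of which is needed for the theorem. The first shows that the two choices of $L$ give the same answer.

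\begin{remark}\label{cover}
\normalfont
Assume $A\alpha\zeta\neq0$. Let $q$ be the universal covering map of $SE(2)$, and $\widetilde{\cC}$ the control set given by Proposition \ref{base} on the cover. Projecting as in the proof of Theorem \ref{main} gives $q(\widetilde{\cC})\subset\cC_{SE(2)}$. Fix $g_0\in q(\inte\widetilde{\cC})\subset\inte\cC_{SE(2)}$. By uniqueness, $\widetilde{\cC}$ is invariant under $\theta\mapsto\theta+2\pi$, so by (\ref{exact}) any two points of $q^{-1}(g_0)$ can be steered to each other. Every point of $q^{-1}(\cC_{SE(2)})$ can be steered to this fiber, and hence to every point of $q^{-1}(\cO^+(g_0))$. Thus $q^{-1}(\cC_{SE(2)})$ satisfies (i) and (ii), and by maximality it equals $\widetilde{\cC}$.
\end{remark}

The second concerns $a=0$, the only case in which $\cX$ is smooth on $SE(2)\times S^1$ itself. By Lemma \ref{larc} the LARC then fails, so the theorem would be vacuous if one insisted on a smooth drift on that group. However, \cite[Lemma 19]{DKA} asserts the LARC whenever $\alpha\zeta\neq0$ and $a^2+\beta^2\neq0$. Our argument also decides the additional cases admitted by that criterion.

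\begin{proposition}
Let $L=SE(2)$, $a=0$ and $\alpha\zeta\neq0$. If $A=0$, the conclusion of item 1 of Theorem \ref{main} holds. If $A\neq0$ and $\beta/\alpha$ is irrational, the conclusion of item 2 holds. If $\beta/\alpha$ is rational, every control set of $\Sigma_G$ has empty interior.
\end{proposition}

\begin{proof}
The proof of item 1 does not use $a\ne0$, and the proof of item 2 uses it only through Lemma \ref{loop}. For $A\ne0$, Remark \ref{cover} gives a loop at an interior point of $\cC_{SE(2)}$ with $\int\alpha u\,dt=2\pi$. Its shift is $2\pi\beta/\alpha$, so it replaces Lemma \ref{loop} when $\beta/\alpha$ is irrational.

If $\beta/\alpha=m/n$ with integers $m$ and $n\geq1$, the continuous function $e^{i(n\phi-m\theta)}$ is constant along trajectories, and hence on control sets. Its level sets have empty interior.
\end{proof}

\end{document}
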